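# Memory–Regret Trade-offs for Online Proximal Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to track the minimizer of a time-varying composite loss whose smooth part is an average of $N$ strongly convex components. The learner evaluates four component gradients per round and stores $m$ vectors. An adaptive adversary changes each component gradient by at most $\delta$ per round. With strong convexity $\mu$ and condition number $\kappa\le N^{2/5}$, the minimax dynamic regret per round is

$$\Big(\frac{N^2}{m^2}+\kappa^{2/3}N^{4/3}\Big)\frac{\delta^2}{\mu},$$

up to constants and a logarithmic word length in the memory. If the learner cannot select its components, and receives one cyclic and one random component per round, then $m^2$ is replaced by $m^{2/3}$. The optimal regret therefore takes about $(N/\kappa)^{1/3}$ stored vectors in the first case and $N/\kappa$ in the second. The lower bounds cover all randomized learners with a given number of bits. The upper bounds come from an online proximal SVRG method that corrects its stale mean gradient.

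## I. Introduction

Tracking problems in sensor networks, video processing and distributed learning often involve an average of many slowly changing losses, of which only a few can be examined at a time. When the losses are fixed, there are two standard ways to remove the sampling noise. SAGA [2] stores an old gradient for every component, while SVRG [3], [4] recomputes old gradients when it needs them. The two have the same order of complexity, so the table can be dispensed with.

Dixit, Bedi, Tripathi and Rajawat [1] carried SVRG over to time-varying sums. Their OP-SVRG algorithm keeps $O(1)$ vectors and evaluates the *current* component at an old anchor point. Their error analysis [1, App. B] works instead with the gradient that the component had *when the anchor was set*. For a static problem these two vectors coincide. Under drift the second cannot be recomputed, because the function that produced it is gone. This raises the question of how much of the past an online variance-reduced method must store.

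We answer the question with matching bounds. Constant memory loses a polynomial factor in $N$. The amount that suffices depends on whether the learner knows its own future sample indices.

### A. Related work and contributions

The closest result is that of [1]. For $\mu/L>0.89$, it bounds the dynamic regret of OP-SVRG by $O(1+W_K+\sum_i\sqrt{KV_K^i})$. Here $W_K$ is the path length of the minimizers and $V_K^i$ is the squared gradient variation of component $i$.

Tracking with full gradients is studied in [5], and tracking with noisy gradients in [6]–[8]. For a finite sum, the noise level $\sigma^2$ in the latter works is the variance across components, which does not shrink with the drift. Recent papers optimize the window of noisy samples retained under drift [9], [10], but do not give lower bounds on the size of a general memory. Limited-memory SVRG [11] relies on re-evaluating fixed components. Memory lower bounds are known for nonsmooth optimization [12] and for learning with experts [13]. We know of none for time-varying finite sums.

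Our contributions are:

1. An algorithm whose regret is linear in the gradient variation, for every condition number.
2. Tight memory–regret trade-offs under two access models.
3. The minimax rate with unlimited memory against an adaptive adversary, for $\kappa\le N^{2/5}$.

**Table I. Long-run regret per round under drift $\delta$**

| Reference | Stored vectors | Regret, multiplied by $\mu$ | Scope |
|---|---|---|---|
| [1] | $O(1)$ | $O(\delta)$, problem-dependent constant | $\kappa<1.13$ |
| [7] | $O(1)$ | $O((\sigma^2\delta)^{2/3})$ | small drift |
| This work, selective access | $m$ | $(N^2/m^2+\kappa^{2/3}N^{4/3})\delta^2$ | tight for $\kappa\le N^{2/5}$ |
| This work, streaming access | $m$ | $(N^2/m^{2/3}+\kappa^{2/3}N^{4/3})\delta^2$ | tight for $\kappa\le N^{2/5}$ |

Several ingredients are borrowed. Updating an old mean from a resampled panel is classical in survey sampling [14]. Storing sums over secret subsets during a pass is used in private information retrieval [15]. The descent analysis follows [4], [7]. The lower bounds use a union bound over memory states as in [16], a Fisher information estimate for short messages in the manner of [17], and standard testing inequalities [18].

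**Notations.** Norms are Euclidean, $[x]_j$ is the $j$th coordinate of $x$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $N\ge2$. In round $k$ the learner plays $x_k\in\mathcal X$. The adversary then chooses

$$h_k=f_k+g_k,\qquad f_k=\frac1N\sum_{i=1}^Nf_k^i .$$

The learner sees $g_k$ and makes at most four queries, each returning $\nabla f_k^i(x)$ for an index $i$ and a point $x\in\mathcal X$. The adversary may randomize. It sees the actions and all earlier queries and sample indices, but not the learner's memory or coins.

With $x_k^\star=\arg\min_{\mathcal X}h_k$, the dynamic regret is

$$\mathbf{Reg}_K=\sum_{k=1}^K\Delta_k(x_k),\qquad \Delta_k(x)=h_k(x)-h_k(x_k^\star).$$

We call $\limsup_K \mathbb E[\mathbf{Reg}_K]/K$ the *regret rate*.

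**Access.** Under *selective access*, the learner chooses the indices freely. Under *streaming access*, it may query only two components in round $k$: the *scheduled* component $1+(k\bmod N)$, and a component $\iota_k$ drawn uniformly by the environment after $h_k$ is fixed. This is the access pattern of OP-SVRG with its full pass spread over $N$ rounds. A selective learner can simulate it.

**Memory.** A *$B$-bit learner* carries one of at most $2^B$ states between rounds. It knows $k$, $\mathcal X$ and the problem constants, and has a read-only random tape. Its action is a function of these and its state. Computation within a round is unrestricted.

**Variation.** Put $\delta_k^i=0$ for $k\le1$, and otherwise

$$\delta_k^i=\sup_{x\in\mathcal X}\|\nabla f_k^i(x)-\nabla f_{k-1}^i(x)\|+\operatorname{Lip}_{\mathcal X}(g_k-g_{k-1}).$$

Let $\delta_k^2=\frac1N\sum_i(\delta_k^i)^2$ and $\bar V_K=\sum_{k\le K}\delta_k^2$. For a fixed regularizer, $\bar V_K$ is the average of the quantities $V_K^i$ of [1]. An adversary is *$\delta$-slow* if $\delta_k^i\le\delta$ always holds.

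**Tracking an average.** The simplest instance is

$$f_k^i(x)=\tfrac\mu2\|x\|^2-\langle a_k^i,x\rangle,\qquad g_k=0. \tag{1}$$

A query reads the sensor value $a_k^i$, and the target is the average reading divided by $\mu$. All our memory-dependent lower bounds hold already for (1).

## III. Proposed Online Algorithm: Assumptions and Performance

Fix a block length $b\le N$ and put $T=b(\lceil N/b\rceil+1)$, so that $N+b\le T\le3N$. Time is divided into epochs of $T$ rounds, and epochs into blocks of $b$ rounds. Write

$$\operatorname{prox}_{g}^{\alpha}(z)=\arg\min_{x\in\mathcal X}\Big\{g(x)+\frac{\|x-z\|^2}{2\alpha}\Big\}.$$

**Algorithm 1: Corrected online proximal SVRG.** Play a fixed $x_1$ through round $2T+1$. For every $e\ge2$, carry out the following steps. The steps for consecutive values of $e$ overlap in time.

1. **Anchor.** Let $u$ be the average action of epoch $e-1$.
2. **Pass.** In each of the first $N$ rounds $k$ of epoch $e$, query $\beta^i=\nabla f_k^i(u)$ for the scheduled component $i$. Accumulate $\bar\beta=\frac1N\sum_i\beta^i$.
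3. **Correct.** For each block of epoch $e+1$, use the preceding block $\mathcal B$ to form
$$\nu=\bar\beta+\frac1b\sum_{s\in\mathcal B}w_s\big(\nabla f_s^{\iota_s}(u)-\beta^{\iota_s}\big). \tag{2}$$
4. **Update.** In each round $k$ of that block of epoch $e+1$, set
$$x_{k+1}=\operatorname{prox}_{g_k}^{\alpha}\Big(x_k-\alpha\big[\nabla f_k^{\iota_k}(x_k)-\nabla f_k^{\iota_k}(u)+\nu\big]\Big).$$

At most four queries are made per round. Since $T\ge N+b$, each pass ends before its first correction begins. Taking $w_s=0$ gives the estimator of OP-SVRG. We give two ways to evaluate (2) without a full table, for a memory parameter $m\in\{1,\dots,N\}$.

**Look-ahead rule (selective access).** Take $w_s=1$ and $b=\lceil\max\{N/m,N^{2/3}\}\rceil$. The learner reads the independent uniform indices $\iota_s$ from its tape in advance. During the pass it accumulates the single vector $\sum_{s\in\mathcal B}\beta^{\iota_s}$ for each future block $\mathcal B$. There are at most $m+1$ such sums per anchor. If the tape were charged to memory, the indices would add $O(N\log N)$ bits, independently of $n$.

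**Panel rule (streaming access).** Take $b=\lceil N/m^{1/3}\rceil$. For each anchor, the tape supplies independent coins

$$\chi_{i,r}\sim\text{Bernoulli}(p_r),\qquad p_r=\frac{m}{2Nr^2},\qquad i\le N,\ r\le T.$$

The learner keeps $\beta^i$ and a visit counter if some $\chi_{i,r}=1$. If $\iota_s$ occurs for the $r$th time among this anchor's correction rounds, it uses $w_s=\chi_{\iota_s,r}/p_r$. A new coin is needed for each visit, because the actions may reveal the earlier coins. If more than $6m$ vectors would be kept, the learner keeps none and sets $w_s=0$ for this anchor.

Both rules store $O(m)$ vectors.

### A. Assumptions

- **A1. Smoothness.** Each $f_k^i$ is $L$-smooth on $\mathbb R^n$.
- **A2. Strong convexity.** Each $f_k^i$ is $\mu$-strongly convex on $\mathbb R^n$. We put $\kappa=L/\mu$.
- **A3. Boundedness.** On $\mathcal X$, we have $\|\nabla f_k^i\|\le M$, and $g_k$ is convex and $M$-Lipschitz.

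These assumptions imply $\operatorname{diam}\mathcal X\le2M/\mu$ and $\Delta_k\le4M^2/\mu$. The constant $M$ affects only the start-up cost and the word length. We use the step size

$$\alpha=\frac1{48\mu\lambda},\qquad \lambda=\max\{\kappa,(\kappa N^2)^{1/3}\},$$

which depends on neither the horizon nor the variation.

### B. Regret Bounds

The analysis rests on three lemmas, proved in Appendix A. The first compares losses at different times.

**Lemma 1.** For $s<k$, $x\in\mathcal X$ and $D=\sum_{s<t\le k}\delta_t$,

$$\|x_k^\star-x_s^\star\|\le D/\mu,\qquad \Delta_k(x)\le2\Delta_s(x)+D^2/\mu .$$

Let $u_k$ and $\nu_k$ be the vectors used in the update of round $k$, and put $d_k=\nu_k-\nabla f_k(u_k)$. The second lemma bounds the regret in terms of this error.

**Lemma 2.** Under A1–A3, either rule satisfies

$$\mathbb E\,\mathbf{Reg}_K\le\frac C\mu\Big[(N+\kappa)M^2+\lambda^2\,\mathbb E\bar V_K+\sum_{k=2T+1}^K\mathbb E\|d_k\|^2\Big].$$

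**Lemma 3.** The look-ahead rule satisfies

$$\sum_{k=2T+1}^K\mathbb E\|d_k\|^2\le8\Big(b^2+\frac{T^2}b\Big)\mathbb E\bar V_K.$$

Against a $\delta$-slow adversary, the panel rule satisfies

$$\mathbb E\|d_k\|^2\le C\Big(b^2+\frac{N^3}{mb}+2^{-6m}N^2\Big)\delta^2 .$$

**Theorem 1.** Under A1–A3, the look-ahead rule achieves

$$\mathbb E\,\mathbf{Reg}_K\le\frac{C(N+\kappa)M^2}{\mu}+C\Big(\frac{N^2}{m^2}+\kappa^{2/3}N^{4/3}+\kappa^2\Big)\frac{\mathbb E\bar V_K}{\mu}.$$

Against a $\delta$-slow adversary, the panel rule achieves the same bound with $m^{2/3}$ in place of $m^2$ and $K\delta^2$ in place of $\mathbb E\bar V_K$.

*Proof.* Substitute Lemma 3 into Lemma 2. For the look-ahead rule, $b^2+T^2/b\le C(N^2/m^2+N^{4/3})$. For the panel rule, each of the three terms in parentheses is at most $CN^2/m^{2/3}$. Finally, $\lambda^2\le\kappa^2+\kappa^{2/3}N^{4/3}$. ∎

For a fixed regularizer, $V_K^i\le2M\sqrt{KV_K^i}$, so the first bound implies the rate of [1] with no restriction on $\kappa$. It can be much smaller. If $\delta_k^i$ is of order $1/k$, it is constant in $K$, whereas the bound of [1] grows as $\sqrt K$.

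The next lemma, also proved in Appendix A, converts stored vectors into bits.

**Lemma 4.** Let $0<\delta\le M$ and $\Lambda=\log(2N\kappa M/\delta)$. Either rule can be implemented with $Cmn\Lambda$ bits. Theorem 1 then holds with an additional term $K\delta^2/\mu$.

## IV. Memory Limits for Large Scale Learning

Throughout this section, $N$ exceeds an absolute constant and $M\ge N^2\delta$. To *force* a rate means to exhibit a set $\mathcal X$ and a $\delta$-slow adversary, satisfying A1–A3 with $g_k=0$, against which every learner of the stated kind has at least that regret rate.

### A. Lower bounds

The adversary's basic move is to shift the components that have not yet been queried and to freeze the others. A fresh reading then helps only through what the learner remembers about that component.

**Lemma 5.** For $m\le N/384$ and any $n$, the rate $cN^2\delta^2/(m^2\mu)$ can be forced on $mn$-bit learners with selective access.

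A streaming learner does not know which sums to prepare. Its undrawn components conceal a common shift of the drawn ones, and this gives a stronger bound.

**Lemma 6.** For $m\le N$ and $n\ge C\log N$, the rate $cN^2\delta^2/(m^{2/3}\mu)$ can be forced on $mn$-bit learners with streaming access.

Under streaming access, memory matters even if the adversary observes nothing.

**Lemma 7.** For $m\le N/48$ and any $n$, an oblivious adversary can force the rate $cN^2\delta^2/(m^2\mu)$ on $mn$-bit learners with streaming access.

The last bound holds regardless of memory. The adversary prepares random perturbations in about $\sqrt\kappa$ disjoint regions at once, and then leads the minimizer through those regions.

**Lemma 8.** For $\kappa\le N^{2/5}$ and $n\ge2\sqrt\kappa$, the rate $c\kappa^{2/3}N^{4/3}\delta^2/\mu$ can be forced on learners with unlimited memory, under either access model.

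Lemmas 5–7 are proved in Appendix B, and Lemma 8 in Appendix C.

### B. Minimax regret

For a given $\mathcal X$, take the infimum over $B$-bit learners of the worst regret rate against $\delta$-slow adversaries satisfying A1–A3. Let $\mathcal R_{\rm sel}(B)$ and $\mathcal R_{\rm str}(B)$ be the suprema of this value over $\mathcal X\subset\mathbb R^n$, for selective and streaming access respectively.

**Theorem 2.** Suppose that $N\ge C$, $1\le\kappa\le N^{2/5}$, $n\ge C(\sqrt\kappa+\log N)$ and $M\ge N^2\delta$. For $m\in\{1,\dots,N\}$, put

$$F_{\rm sel}(m)=\frac{N^2}{m^2}+\kappa^{2/3}N^{4/3},\qquad F_{\rm str}(m)=\frac{N^2}{m^{2/3}}+\kappa^{2/3}N^{4/3}.$$

Then, in each access model,

$$\mathcal R(mn)\ge c\,F(m)\frac{\delta^2}\mu,\qquad \mathcal R(Cmn\Lambda)\le C\,F(m)\frac{\delta^2}\mu .$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 4, because $\bar V_K\le K\delta^2$ and $\kappa^2\le\kappa^{2/3}N^{4/3}$. For the lower bounds, take the larger of the rate in Lemma 8 and the rate in Lemma 5 or Lemma 6. When $m>N/384$, the term $N^2/m^2$ is bounded, so Lemma 8 alone suffices for selective access. ∎

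Equating the two terms of $F$ gives the memory needed for the optimal rate. Up to constants and the word length $\Lambda$, it is $(N/\kappa)^{1/3}$ vectors under selective access and $N/\kappa$ vectors under streaming access.

The look-ahead rule queries the same cyclic and uniform indices as a streaming learner. The entire saving therefore comes from knowing those indices in advance.

## V. Conclusion

Drift breaks the equivalence between storing and recomputing old gradients. For well-conditioned problems, constant memory gives a regret rate of order $N^2\delta^2/\mu$ up to logarithms, while the optimum is $N^{4/3}\delta^2/\mu$. Reaching the optimum takes essentially a full table under streaming access, and about $N^{1/3}$ vectors with look-ahead.

Three points remain open: the logarithmic gap in memory, the minimax rate for $\kappa>N^{2/5}$, and the exact trade-off against oblivious adversaries. Lemmas 5, 6 and 8 use the adversary's knowledge of past queries.

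## Appendix A: Proofs of Lemmas 1–4

### Preliminaries

Let $\mathcal F_k$ be generated by the functions, actions, anchors and vectors $\nu$ determined before the queries of round $k$, together with $\iota_1,\dots,\iota_{k-1}$. Then $\iota_k$ is uniform and independent of $\mathcal F_k$.

For streaming access this holds by definition. For the look-ahead rule, consider a learner that stores every $\beta^i$ and first reads $\iota_k$ in round $k$. It produces exactly the same actions and queries, so the claim holds there too.

We also use the variance bound of [4]. Smoothness and convexity give

$$\|\nabla f_k^i(x)-\nabla f_k^i(y)\|^2\le2L\big[f_k^i(x)-f_k^i(y)-\langle\nabla f_k^i(y),x-y\rangle\big].$$

Averaging with $y=x_k^\star$ and using the optimality of $x_k^\star$ yields

$$\frac1N\sum_i\|\nabla f_k^i(x)-\nabla f_k^i(x_k^\star)\|^2\le2L\Delta_k(x). \tag{3}$$

### Proof of Lemma 1

The function $h_k-h_s$ is $D$-Lipschitz. Put $z=\|x_k^\star-x_s^\star\|$. Strong convexity gives $\mu z^2\le\Delta_k(x_s^\star)+\Delta_s(x_k^\star)\le Dz$, which is the first claim. Next,

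$$\Delta_k(x)\le\Delta_s(x)-\frac\mu2z^2+D\big(\|x-x_s^\star\|+z\big)\le\Delta_s(x)+D\sqrt{\frac{2\Delta_s(x)}\mu}+\frac{D^2}{2\mu}.$$

The middle term on the right is at most $\Delta_s(x)+D^2/(2\mu)$. ∎

### Proof of Lemma 2

Write the gradient estimate as $\nabla f_k(x_k)+e_k$, with $e_k=d_k+\xi_k$. The vector $d_k$ is $\mathcal F_k$-measurable and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. By (3),

$$\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le4L\big(\Delta_k(x_k)+\Delta_k(u_k)\big).$$

Let $r_k=\|x_k-x_k^\star\|$. Optimality of the proximal step, A1, A2 and $\alpha\le1/(2L)$ give

$$\Delta_k(x_{k+1})\le\frac{(1-\alpha\mu)r_k^2-\|x_{k+1}-x_k^\star\|^2}{2\alpha}-\frac{\|x_{k+1}-x_k\|^2}{4\alpha}-\langle e_k,x_{k+1}-x_k^\star\rangle. \tag{4}$$

By Young's inequality and Lemma 1,

$$-\langle e_k,x_{k+1}-x_k\rangle\le\alpha\|e_k\|^2+\frac{\|x_{k+1}-x_k\|^2}{4\alpha},\qquad -\langle d_k,x_k-x_k^\star\rangle\le\frac\mu4r_k^2+\frac{\|d_k\|^2}\mu,$$

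$$\frac{r_{k+1}^2-\|x_{k+1}-x_k^\star\|^2}{2\alpha}\le\frac{r_{k+1}\delta_{k+1}}{\alpha\mu}\le\frac\mu4r_{k+1}^2+\frac{\delta_{k+1}^2}{\alpha^2\mu^3}.$$

Put $\Phi_k=(\frac1{2\alpha}-\frac\mu4)r_k^2\ge0$. Insert these three bounds into (4), take expectations, and use $\Delta_{k+1}(x_{k+1})\le2\Delta_k(x_{k+1})+\delta_{k+1}^2/\mu$. The result is

$$\mathbb E\Delta_{k+1}(x_{k+1})\le\mathbb E\Big[2(\Phi_k-\Phi_{k+1})+\frac{3\delta_{k+1}^2}{\alpha^2\mu^3}+8\alpha L\big(\Delta_k(x_k)+\Delta_k(u_k)\big)+\frac{4\|d_k\|^2}\mu\Big]. \tag{5}$$

The anchor $u_k$ averages the actions of one earlier epoch, all less than $3T$ rounds old. Each anchor serves $T$ updates. Convexity, Lemma 1 and Cauchy–Schwarz therefore give

$$\sum_{k=2T+1}^K\Delta_k(u_k)\le2\,\mathbf{Reg}_K+9T^2\bar V_K/\mu .$$

Now sum (5) over $2T<k<K$. The regret appears on the right with coefficient $24\alpha L\le\frac12$ and can be absorbed. The first $2T+1$ rounds and $\Phi_{2T+1}$ contribute at most $C(N+\kappa)M^2/\mu$. The coefficient of $\mathbb E\bar V_K/\mu$ is $3/(\alpha\mu)^2+72\alpha LT^2$, which is at most $C\lambda^2$ because $\kappa N^2\le\lambda^3$. ∎

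### Proof of Lemma 3

By (2),

$$d_k=\frac1b\sum_{s\in\mathcal B}\big(\nabla f_s(u)-\nabla f_k(u)\big)+\frac1b\sum_{s\in\mathcal B}\zeta_s,$$

where $\zeta_s=w_s(\nabla f_s^{\iota_s}(u)-\beta^{\iota_s})-(\nabla f_s(u)-\bar\beta)$. The squared norm of the first average is at most $2b\sum_{k-2b<t\le k}\delta_t^2$. Summed over $k$, this is at most $4b^2\bar V_K$.

*Look-ahead rule.* The $\zeta_s$ are martingale differences. Each $\beta^i$ is less than $2T$ rounds old, so

$$\mathbb E\|\zeta_s\|^2\le2T\sum_{s-2T<t\le s}\mathbb E\delta_t^2.$$

Each block serves $b$ updates. Hence the second averages contribute at most $4T^2\,\mathbb E\bar V_K/b$ in total. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives the first claim.

*Panel rule.* First remove the cap of $6m$ for the anchor in question. The coin used in round $s$ has then affected no earlier action or query, so the $\zeta_s$ are again martingale differences. If $r$ is the visit number, then $r-1$ is binomial with mean at most $3$, and so $\mathbb Er^2\le19$. Therefore

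$$\mathbb E\|\zeta_s\|^2\le(2T\delta)^2\,\mathbb E[1/p_r]\le CN^3\delta^2/m .$$

The capped and uncapped runs agree unless the cap is exceeded. The number of kept vectors is a sum of independent indicators with mean at most $m$. By Chernoff's bound, it exceeds $6m$ with probability at most $2^{-6m}$. In that event the capped run has $\|d_k\|\le2T\delta$. ∎

### Proof of Lemma 4

A ball of radius $\varrho\ge\varepsilon$ in $\mathbb R^n$ has an $\varepsilon$-net with at most $(3\varrho/\varepsilon)^n$ points. After every update, round stored gradients and their sums to accuracy $\varepsilon\le M$. Round stored points and sums of points to accuracy $\varepsilon/\mu$, using a net inside $\mathcal X$ for actions and anchors.

Since $w_s\le2NT^2$, the gradient quantities have norm at most $N^CM$. The point quantities, measured from $x_1$, have norm at most $N^CM/\mu$. Each vector thus takes $Cn\log(2NM/\varepsilon)$ bits.

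The learner with a full table can reproduce the rounding, so the independence statements above remain valid. Rounding has three effects:

- It adds at most $C\lambda M\varepsilon/\mu$ to the bound (5).
- It changes $\Delta_k(u_k)$ by at most $CM\varepsilon/\mu$.
- It changes $\nu_k$ by at most $N^C\varepsilon$.

Choosing $\varepsilon=\delta^2/(M(2N\kappa)^{C})$ with $C$ large proves the claim. ∎

## Appendix B: Proofs of Lemmas 5–7

### Preliminaries

A *phase* consists of $2\tau$ rounds, numbered $1,\dots,2\tau$, and has fresh uniform signs $\theta_j$. For $t\le\tau$, define the learner's *guess* of $\theta_j$ to be the sign of $[x_{t+\tau}-x_t]_j$, with $\operatorname{sign}0=1$.

Suppose that $\theta_j[x_{t+\tau}^\star-x_t^\star]_j\ge\eta$ and the guess is wrong. Then the tracking errors in coordinate $j$ at these two rounds differ by at least $\eta$. Since $\Delta_k(x)\ge\frac\mu2\|x-x_k^\star\|^2$,

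$$\text{each such wrong guess contributes at least }\mu\eta^2/4\text{ to the regret.} \tag{6}$$

These contributions add over $t$, $j$ and phases.

We use two standard facts [18]. Let $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$, and let $\mathsf A=1-\mathsf H^2/2$ be the affinity. A test between equally likely laws $p$ and $q$ errs with probability at least $\max\{(1-\mathsf H)/2,\ \mathsf A^2/4\}$. Also, when $\sqrt p$ has a square-integrable weak gradient,

$$\mathsf H^2\big(p,p(\cdot-a)\big)\le\int\langle a,\nabla\sqrt p\rangle^2=\tfrac14\mathbb E_p\langle a,\nabla\log p\rangle^2. \tag{7}$$

In this appendix the losses are (1), and $\mathcal X$ is the ball of radius $M/(2\mu)$ about the origin. Each construction keeps $\|a_k^i\|\le N^2\delta/2$. Hence A1–A3 hold and $x_k^\star=\sum_ia_k^i/(N\mu)$.

The adversary draws independent base vectors $Z^i$ once. It then repeats a cycle that starts and ends with $a^i=Z^i$. During a phase, each *moving* component advances by $\delta\theta/\sqrt n$ per round, where $\theta\in\{\pm1\}^n$. The other components stay fixed. At least $N/2$ components will move throughout each phase, so (6) applies with $\eta=\tau\delta/(2\mu\sqrt n)$.

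Phases will occupy a constant fraction of every cycle. To force the rate $c\tau^2\delta^2/\mu$, it therefore suffices to show that a constant expected fraction of the guesses is wrong.

We fix a cycle and condition on the learner's tape and on all randomness of earlier cycles other than $Z$. The state $S$ at the start of the cycle is then a function of $Z$ with at most $2^{mn}$ values.

### Proof of Lemma 5

Put

$$P=24m,\qquad \tau=\Big\lfloor \frac N{16P}\Big\rfloor,\qquad Q=8P\tau\le \frac N2,\qquad D=\frac{2P\tau\delta}{\sqrt n}.$$

Let $Z^i$ be uniform on $[-QD,QD]^n$. A cycle has $P$ phases, followed by $2P\tau$ rounds in which all components return linearly to their base vectors. During the phases, a component moves until its first query in the cycle and is frozen afterwards. At most $Q$ components are frozen.

Fix a state $s$, and run the cycle from $s$ whatever the value of $Z$. Let $Y_1,\dots,Y_Q$ be the vectors $a^i$ revealed at first queries during the phases, padded with unused base vectors if necessary. Repeated queries reveal nothing new, so all guesses are functions of $(s,Y)$.

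Given the signs and $Y_1,\dots,Y_{l-1}$, the vector $Y_l$ is uniform on a translate of the base cube by at most $D$ in each coordinate. Let the *reference law* make $Y$ uniform on $[-(Q+1)D,(Q+1)D]^{nQ}$ and independent of the signs. The true joint law of the signs and $Y$ is at most $(1+1/Q)^{nQ}\le e^n$ times the reference law.

Under the reference law, condition on $Y$. For each phase and coordinate, consider the fraction of its $\tau$ guesses that is wrong. These $nP$ variables are independent, lie in $[0,1]$, and have mean $\frac12$. By Hoeffding's inequality, their average is below $\frac14$ with probability at most $e^{-nP/8}$.

The actual run is the run from $s=S$. By a union bound over $s$, the probability that fewer than a quarter of its guesses are wrong is at most

$$2^{mn}e^ne^{-3mn}<\tfrac12 .$$

Since $\tau\ge cN/m$, the lemma follows. ∎

### Proof of Lemma 6

*Construction.* Put $\ell=\lfloor N/16\rfloor$, $\sigma=\ell\delta/(2\sqrt n)$ and $\tau=\lfloor c_0N/m^{1/3}\rfloor$, where $c_0$ is a small absolute constant. Draw $Z^i\sim\mathcal N(0,N\sigma^2I)$. In each cycle draw fresh vectors $v^i\sim\mathcal N(0,\sigma^2I)$. Any of these vectors whose norm exceeds twice its root mean square is replaced by zero.

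A cycle has three stages.

1. For $\ell$ rounds, move each $a^i$ linearly from $Z^i$ to $Z^i+v^i$.
2. In the next $\ell$ rounds, run $\lfloor\ell/(2\tau)\rfloor$ phases. A component is frozen if it is scheduled during stages 1–2 or has already been drawn in this cycle.
3. Return to the base vectors in $2\ell$ rounds.

At most $4\ell\le N/4$ components are frozen. We analyze the current cycle with the untruncated $Z$ and $v$, keeping the same initial state $S$. This changes any probability by at most $2Ne^{-0.8n}\le\frac18$.

Fix a phase and condition on the earlier draws and signs. These determine the set $U$ of components still moving at its start. Condition also on $(Z^i,v^i)$ for $i\notin U$. Write $Y=(Z^i+v^i)_{i\in U}$ and $v=(v^i)_{i\in U}$.

*A short state gives little Fisher information.* Let $p_s$ be the density of $Y$ given $S=s$, and let $\Gamma=\nabla\log p_S(Y)\in\mathbb R^{U\times n}$. Since $v$ is independent of $(Z,S)$, differentiating the Gaussian convolution gives

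$$\Gamma=-\sigma^{-2}\,\mathbb E[v\mid Y,S].$$

Write $v=Y/(N+1)+v'$. The vector $v'$ is independent of $Y$, centered and Gaussian, with covariance at most $\sigma^2I$.

For an event $E$ of probability $q$ and a unit vector $a$, Jensen's inequality gives $\exp(t\,\mathbb E[\langle a,v'\rangle\mid E])\le e^{t^2\sigma^2/2}/q$. Optimizing over $t$ and $a$ gives $\|\mathbb E[v'\mid E]\|^2\le2\sigma^2\log(1/q)$. Apply this to the events $\{S=s\}$, conditionally on $Y$. The cross term with $Y$ has mean zero, so

$$\mathbb E\|\Gamma\|^2\le\frac{|U|n}{(N+1)\sigma^2}+\frac{2mn\log2}{\sigma^2}\le\frac{3mn}{\sigma^2}. \tag{8}$$

*Undrawn components conceal the shift.* If $i\in U$ is first drawn in round $t$ of the phase, put $z_i=t\delta/\sqrt n$. Up to a known offset, the learner reads $Y^i+z_i\theta$. Give all undrawn $i\in U$ a common value $z_i$, chosen so that $\sum_{i\in U}z_i=0$. This choice affects no observation.

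There are at most $2\tau$ drawn components and at least as many undrawn ones, so $\|z\|^2\le16\tau^3\delta^2/n$. The vector $z$ is independent of $(Y,S)$, is exchangeable, and sums to zero. Hence

$$\mathbb E[zz^\top]=\frac{\mathbb E\|z\|^2}{|U|-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{|U|}\Big)\preceq\frac{32\tau^3\delta^2}{nN}I. \tag{9}$$

Given the draws, every guess is a function of $S$ and $(Y^i+z_i\theta)_{i\in U}$. Let $\mathsf H_j$ be the Hellinger distance between the laws of this pair for two sign vectors differing only in coordinate $j$. Let $\Gamma_j$ be the $j$th column of $\Gamma$. By (7)–(9),

$$\frac1n\sum_j\mathbb E\,\mathsf H_j^2\le\frac1n\sum_j\mathbb E(z^\top\Gamma_j)^2\le\frac{384\,\tau^3m}{N\ell^2}\le\frac14$$

when $c_0$ is small. The expected fraction of wrong guesses is therefore at least $\frac14$, and at least $\frac18$ once truncation is restored. ∎

### Proof of Lemma 7

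Put $\tau=\lfloor N/(48m)\rfloor$ and $D=2\tau\delta/\sqrt n$. Let $Z^i$ be uniform on $[-ND,ND]^n$. A cycle is one phase followed by $2\tau$ rounds of return. Every component not scheduled during the phase moves throughout it, so the adversary is oblivious.

Condition on the base vectors of the scheduled components, and fix $t\le\tau$. Let $S_l$ be the state after $l$ rounds, together with a copy of the state that determines $x_t$ once that state exists. Thus $S_l$ has at most $2mn$ bits, and the mutual information $I(\theta;S_0)$ is zero. Since $\iota_l$ is fresh and uniform,

$$I(\theta;S_l)-I(\theta;S_{l-1})\le\frac1N\sum_iI(\theta,S_{l-1};a_l^i)=\frac1N\sum_i\big[I(\theta;a_l^i)+I(S_{l-1};Z^i\mid\theta)\big].$$

Comparing the volumes of the supports gives $I(\theta;a_l^i)\le n\log(1+1/N)$. Independence of the $Z^i$ gives $\sum_iI(S_{l-1};Z^i\mid\theta)\le2mn$. Each increment is thus at most $3mn/N$, and so $I(\theta;S_{t+\tau-1})\le n/8$.

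This state determines both $x_t$ and $x_{t+\tau}$. Let $q_j$ be the error probability of the guess in coordinate $j$. The signs are independent, so the inequalities of Fano and Pinsker give $\sum_j2(\frac12-q_j)^2\le n/8$. The average of the $q_j$ is therefore at least $\frac14$. ∎

## Appendix C: Proof of Lemma 8

It suffices to treat selective access.

*The functions.* Put

$$J=\lfloor\sqrt\kappa\rfloor,\quad \ell=\Big\lfloor\frac N{64}\Big\rfloor,\quad \gamma=\frac{\ell\delta}{36},\quad G=J\gamma,\quad R=\frac{24\gamma}\mu,\quad \omega=\frac{\gamma R}6,\quad y_0=\frac\omega G=\frac{4\gamma}{\mu J}.$$

Let $\mathcal X$ consist of the points $x=(y,r,0)$ with $y\in[-y_0,y_0]^J$, $r\in\mathbb R_+^J$ and $\sum_jr_j\le R$. For parameters $|z_j^i|\le G$ and $\|p\|\le25\gamma$, define

$$f^i(x)=\frac\mu2\|x\|^2+\sum_{j=1}^J\rho\Big(z_j^iy_j+\gamma\big(r_j-\tfrac{2R}3\big)\Big)-\langle p,r\rangle .$$

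For $\kappa\ge2$, let $\rho$ be the smoothed hinge with $\rho'(t)=\min\{1,\max\{0,t/\omega\}\}$. For $\kappa<2$, we have $J=1$ and take $\rho(t)=t$. These functions have four properties.

(a) *Assumptions A1–A3 hold.* The convex terms $\rho(\cdot)$ involve disjoint pairs of coordinates. For $\kappa\ge2$, each has smoothness at most $(G^2+\gamma^2)/\omega\le\mu J^2/2\le L-\mu$. For $\kappa<2$, the term is affine. Gradients on $\mathcal X$ have norm at most $55G\le M$.

(b) *A query involves at most one coefficient $z_j^i$.* For $\kappa\ge2$, hinge $j$ has zero gradient when $r_j\le R/2$, and at most one $r_j$ exceeds $R/2$. We say that a query to component $i$ with $r_j>R/2$ *exposes* $(i,j)$. For $\kappa<2$, every query to $i$ exposes $(i,1)$.

(c) *Changing every $z_j^i$ by at most $\delta/3$ changes each gradient on $\mathcal X$ by at most $\delta$.* By (b), only one term contributes. Its gradient is Lipschitz in $z_j^i$ with constant $1+y_0\sqrt{G^2+\gamma^2}/\omega\le3$.

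(d) *The minimizer follows the mean coefficient.* Let $\mathbf e_j$ be the $j$th unit vector and $\bar z_j=\frac1N\sum_iz_j^i$. If $p=25\gamma\mathbf e_j$ and $|\bar z_j|\le\mu y_0$, the minimizer has $r=R\mathbf e_j$ and $y=-\bar z_j\mathbf e_j/\mu$. Indeed, at that point $\rho'=1$ in term $j$ of every component and $\rho'=0$ in the other terms, so the average gradient vanishes.

*The adversary.* Let $\tau=\lfloor c_0(JN)^{2/3}\rfloor$. Since $J\le N^{1/5}$, a small absolute $c_0$ ensures

$$\tau\le\frac{\ell}{48J},\qquad 141\,\tau^3\delta^2\le G^2. \tag{10}$$

Start from $z=0$ and $p=0$. In every cycle, draw independent variables $Z_j^i$ with density $\phi(z)=\frac2G\cos^2(\pi z/G)$ on $[-G/2,G/2]$. During the first $J\ell$ rounds, move each $z_j^i$ linearly to $Z_j^i$. Then make a *visit* of $2\ell$ rounds to each $j=1,\dots,J$:

1. For $\ell$ rounds, move $p$ linearly to $25\gamma\mathbf e_j$.
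2. In the next $\ell$ rounds, run $\lfloor\ell/(4\tau)\rfloor$ phases, each followed by $2\tau$ return rounds. In a phase with sign $\theta$, every $z_j^i$ not yet exposed in this cycle moves by $-\theta\delta/3$ per round. In the return rounds, the coefficients that are still unexposed move back to $Z_j^i$. Exposed coefficients stay fixed.

By (10), the displacement of a coefficient from $Z_j^i$ during the visits is at most

$$2\tau\delta/3\le\gamma/(2J)\le\min\{G/2,\ \mu y_0/2\}.$$

Hence $|z_j^i|\le G$ throughout. In each round, either $p$ moves by at most $25\sqrt2\gamma/\ell\le\delta$, or the coefficients move by at most $\delta/3$. By (c), the adversary is $\delta$-slow.

*The signs cannot be learned.* Fix a phase of visit $j$. Condition on the tape, the earlier cycles, the history before the phase including the exposed values, and all $Z_l^i$ with $l\ne j$. The unexposed $Z_j^i$ remain independent with density $\phi$.

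During the phase, the learner obtains at most $8\tau$ new numbers of the form $Z_j^i-\theta s$. Each shift $s\le2\tau\delta/3$ is determined by the earlier observations. Since $\int((\sqrt\phi)')^2=\pi^2/G^2$, inequality (7) shows that each observation has conditional affinity at least $1-2\pi^2s^2/G^2$ between the two signs. Integrating out the observations one at a time, the whole sequence has affinity at least

$$1-\frac{64\pi^2\tau^3\delta^2}{9G^2}\ge\frac12,$$

by (10). Each guess for the coordinate $y_j$ is therefore wrong with conditional probability at least $\frac1{16}$.

*Counting the loss.* A cycle has $3J\ell$ rounds and so at most $12J\ell$ exposures. Call visit $j$ *good* if at most $24\ell$ pairs $(i,j)$ have been exposed when it begins. At least $J/2$ visits are good, and goodness is determined before the visit's signs are drawn. By the end of a good visit, at most $32\ell\le N/2$ of its pairs are exposed.

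Let $E_j$ be the event $|\frac1N\sum_iZ_j^i|\le\mu y_0/2$. For large $N$, Chebyshev's inequality gives

$$\mathbb P(E_j^c)\le\frac{J^4}{16N}\le\frac1{64}.$$

On a good visit in which $E_j$ holds, property (d) shows that (6) applies with $\eta=\tau\delta/(6\mu)$.

Each visit contains at least $\ell/8$ guesses. Fix the position of a guess within a visit. The expected number of $j$ for which the visit is good, $E_j$ holds and that guess is wrong is at least $J/32-J/64=J/64$. The expected regret of a cycle is therefore at least

$$\frac\ell8\cdot\frac J{64}\cdot\frac{\tau^2\delta^2}{144\mu}.$$

Dividing by $3J\ell$ and using $\tau^2\ge c\kappa^{2/3}N^{4/3}$ completes the proof. ∎
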